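\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

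\title{\bf Variance Reduction Beyond Uniform Stability:\\ High-Probability Risk Bounds for Long Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction (VR) methods are designed to run with a constant step size $\eta$ for $T\gtrsim n$ iterations, where $n$ is the sample size. In this regime, replacing one example can move the output by a constant distance, so high-probability bounds based on uniform stability are vacuous. We show that these methods nevertheless generalize with exponentially small failure probability. For smooth convex problems with a bounded empirical minimizer, the Stochastic Variance Reduced Gradient (SVRG) method has excess population risk
\[
O\Big(\sqrt{\log(1/\delta)/n}+\eta T\,\big(\log(1/\delta)/n\big)^{3/2}\Big)
\]
with probability $1-\delta$ over the sample, at every horizon $\eta T\ge\sqrt n$. The same bound holds for SAGA, gradient descent, multi-pass stochastic gradient descent, and regularized empirical risk minimization. Its dependence on $n$ and $\eta T$ is optimal. A construction from error-correcting codes shows that the tail is not sub-Gaussian in general. The proof uses no bounded differences of the algorithm. It rests on two inequalities on the Boolean cube, by which we show that every large family of overfitted samples contains a pair that contradicts the dissipation inequality of the method.
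\end{abstract}

\section{Introduction}
VR methods such as SVRG \citep{jz,xz} and SAGA \citep{saga} correct stochastic gradients with stored reference gradients. This permits a constant step size. On smooth convex problems, a logarithmic number of passes over $n$ examples then brings the optimization error down to $O(1/n)$ \citep{svrgpp}, compared with $O(1/\sqrt n)$ for one pass of stochastic gradient descent (SGD). For learning, the question is whether a model trained to this accuracy can be trusted on new data.

Lei, Wang and Yuan \citep{lwy} studied this question through on-average model stability, and obtained the optimal excess population risk (EPR) $O(1/\sqrt n)$ for SVRG and SAGA. Their guarantee holds in expectation, and they pose high-probability bounds as an open problem. It also uses $\eta\asymp n^{-1/2}$ and $T\asymp n$, for which the optimization bound is no better than that of SGD.

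Removing both restrictions meets a basic obstacle. The standard route to high-probability bounds is uniform stability \citep{be,fv,bkz}. The uniform stability of a gradient method is of order $\eta T/n$ even for linear losses on an interval, and hence of order one when $\eta T\asymp n$. An on-average bound cannot simply take its place, because it does not constrain the algorithm on an exponentially rare set of samples.

This paper gives a different route. Its contributions are the following.
\begin{itemize}
\item[1).] For $\alpha$-smooth convex problems of radius $R$, and with $u=\log(4/\delta)$, we prove that the EPR of SVRG, averaged over its internal sampling, is at most
\begin{equation}\label{eq:intro}
C\alpha R^2\sqrt{\frac un}\,\Big(1+\frac{u\,\alpha\eta T}{n}\Big)
\end{equation}
with probability $1-\delta$ over the sample (Theorem~\ref{thm:main}). The sub-Gaussian rate $\sqrt{u/n}$ thus persists until $\alpha\eta T\asymp n/u$, and the bound is non-vacuous until $\alpha\eta T\asymp(n/u)^{3/2}$. Up to logarithms, the corresponding horizons for uniform stability are $\sqrt n$ and $n$.
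\item[2).] We derive Eq.~\eqref{eq:intro} from a general tail bound for algorithms that satisfy a dissipation inequality (Theorem~\ref{thm:tail}). It also covers SAGA, gradient descent (GD), multi-pass SGD, and regularized empirical risk minimization (ERM). When the regularized problem is solved by SVRG, the guarantee holds with high probability over the internal sampling too.
\item[3).] We show that confidence has a larger price at long horizons. With probability $\delta$, regularized ERM with parameter $1/n$ can have EPR of order $\log(1/\delta)/(\sqrt n\log n)$ (Theorem~\ref{thm:lower}). The same construction confirms that Eq.~\eqref{eq:intro} has the right dependence on $n$ and $\eta T$.
\end{itemize}

Our starting point is the Lyapunov function of \citep{lwy}, which contains the squared differences of the component gradients of two runs. There this quantity absorbs the noise of the reference point. We keep part of it, and use it to show that the gradient of an example is almost the same on all samples of a suitable family that contain the example.

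Section~\ref{sec:rw} reviews related work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:stab} proves the dissipation inequality for SVRG, and Section~\ref{sec:tail} turns it into a tail bound. Section~\ref{sec:epr} derives the EPR bounds, Section~\ref{sec:ext} treats other methods, and Section~\ref{sec:lower} gives lower bounds. Section~\ref{sec:conc} concludes. The proofs for Sections~\ref{sec:ext} and~\ref{sec:lower} are in the appendix.

\section{Related Work}\label{sec:rw}
\noindent\textbf{Algorithmic stability.} Uniform stability gives generalization bounds of order $1/(\lambda n)$ for $\lambda$-regularized ERM \citep{be,ssss} and $\eta T/n$ for SGD on smooth convex losses \citep{hrs}. On-average model stability replaces the Lipschitz constant by training errors \citep{ly}. Nearly optimal tails for uniformly stable algorithms were obtained in \citep{fv,bkz}, with fast rates in \citep{kz} and a logarithm-free form in \citep{nn}. These tail bounds grow linearly with the uniform stability parameter.

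\noindent\textbf{Overfitting in convex learning.} Empirical minimizers can fail in high dimension \citep{ssss,feldman}, and their worst-case sample complexity was determined in \citep{cly}. The term $\eta T/n$ is tight for smooth losses when the iterates may grow without bound \citep{ztz}. On a bounded domain, Burla and Livni \citep{bl} constructed nonsmooth problems on which every $O(n^{-3/2})$-approximate minimizer overfits. They ask what happens for smooth losses, and for regularization below $n^{-1/2}$.

\noindent\textbf{Variance reduction methods.} We use the proximal analysis of SVRG \citep{xz}, the doubling epochs of \citep{svrgpp}, and a description by reference times in the spirit of \citep{hofmann}. The closest stability analysis is \citep{lwy}.

\section{Problem Setup}\label{sec:setup}
Let $S=(z_1,\dots,z_n)$ be an i.i.d.\ sample and $\ell(w;z)$ a loss. The population and empirical risks are $L(w)=\E_z\ell(w;z)$ and $L_S(w)=\frac1n\sum_i\ell(w;z_i)$. Models lie in a closed convex set $\W\subseteq\R^d$, possibly $\R^d$ itself, with Euclidean projection $\Pi$. All algorithms start at a fixed $x_0\in\W$. We write $\E_A$ for expectation over their internal randomness, which is shared between runs on different samples. The letters $C,c$ denote positive universal constants that may change from line to line.

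\begin{assumption}\label{ass}
Each $\ell(\cdot;z)$ is convex and $\alpha$-smooth on $\R^d$. The risk $L$ has a minimizer $w^*$ over $\W$ with $\|w^*-x_0\|\le R$ and $\|\nabla\ell(w^*;z)\|\le\alpha R$ for all $z$.
\end{assumption}

Any uniform bound on the gradients at $w^*$ takes this form after enlarging $\alpha$. We call $S$ \emph{regular} if $L_S$ has a minimizer $w_S$ over $\W$ with $\|w_S-x_0\|\le R$, and then write $\opt_S(w)=L_S(w)-L_S(w_S)$. Regularity is the counterpart of the bound on $\E\|w_S-x_0\|^2$ in \citep{lwy}. It always holds if $\W$ lies within distance $R$ of $x_0$. By \citep{ztz}, some condition of this kind is necessary.

\paragraph{Normalization.} Replacing $\ell(w;z)$ by $\ell(5Rw;z)/(25\alpha R^2)$ and $\eta$ by $\alpha\eta$, we may assume
\begin{equation}\label{eq:norm}
\alpha=1,\qquad R=1/5.
\end{equation}
We do so in Sections~\ref{sec:notion}, \ref{sec:stab} and~\ref{sec:tail}.

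\subsection{Stability and Generalization}\label{sec:notion}
We use two standard inequalities for a convex $1$-smooth function $f$ \citep[Theorem 2.1.5]{nesterov}:
\begin{align}
\|\nabla f(w)-\nabla f(w')\|^2&\le2\big(f(w)-f(w')-\ip{\nabla f(w')}{w-w'}\big),\label{eq:self}\\
\|\nabla f(w)-\nabla f(w')\|^2&\le\ip{\nabla f(w)-\nabla f(w')}{w-w'}.\label{eq:coco}
\end{align}
As in \citep{cly}, we separate the loss from its linear part at $w^*$. Define
\[
b(w;z)=\ell(w;z)-\ell(w^*;z)-\ip{\nabla\ell(w^*;z)}{w-w^*},\qquad \xi_S=\nabla L_S(w^*)-\nabla L(w^*),
\]
and let $B$ and $B_S$ be the population and empirical means of $b$.

\begin{lemma}\label{lem:center}
For $w,w'\in\W$ and regular $S$,
\begin{gather}
\|\nabla b(w;z)\|^2\le2b(w;z)\le\|w-w^*\|^2,\qquad b(w;z)\le2b(w';z)+\|w-w'\|^2,\label{eq:b}\\
\max\big\{B_S(w),\ L(w)-L(w^*)-B(w)\big\}\le\opt_S(w)+\|\xi_S\|\,\|w-w^*\|.\label{eq:decomp}
\end{gather}
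\end{lemma}
\begin{proof}
The first chain follows from Eq.~\eqref{eq:self} and smoothness. Smoothness and Young's inequality give $b(w;z)\le b(w';z)+\frac12\|\nabla b(w';z)\|^2+\|w-w'\|^2$, which proves the second claim. Put $a=\ip{\nabla L(w^*)}{w-w^*}=L(w)-L(w^*)-B(w)$. Then $a\ge0$, $B_S(w)\ge0$, and
\[
B_S(w)+a+\ip{\xi_S}{w-w^*}=L_S(w)-L_S(w^*)\le\opt_S(w).\qedhere
\]
\end{proof}

Our notion of stability compares samples at any Hamming distance. For a measure $\mu$, let $\ip\cdot\cdot_\mu$ and $\|\cdot\|_\mu$ denote the inner product and norm of $L^2(\mu;\R^d)$. In the applications, $X_S$ below is the trajectory of the algorithm, and $\mu$ averages over time and internal randomness.

\begin{definition}[Dissipativity]\label{def:diss}
Let $\Lambda>0$. An algorithm $A$ with values in $\W$ is \emph{$\Lambda$-dissipative} if there are a measure space $(\Omega,\mu)$ with $\mu(\Omega)\le1$ and maps $X_S:\Omega\to\W$ such that the following hold for all regular $S,S'$.
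\begin{itemize}
\item[(D1)] $\|X_S-x_0\|_\mu^2\le1/4$ and $\E_A\|A(S)-x_0\|^2\le1/4$.
\item[(D2)] $\int\opt_S(X_S)\,d\mu\le n^{-1/2}$ and $\E_A\opt_S(A(S))\le n^{-1/2}$.
\item[(D3)] If $S$ and $S'$ agree outside $I\subseteq[n]$, then
\begin{multline}\label{eq:D3}
\Lambda\,\E_A\|A(S)-A(S')\|^2+\sum_{i\notin I}\|\nabla\ell(X_S;z_i)-\nabla\ell(X_{S'};z_i)\|_\mu^2\\
\le\sum_{i\in I}\Big(2\ip{\nabla\ell(X_S;z_i)-\nabla\ell(X_{S'};z_i')}{X_{S'}-X_S}_\mu+e_i(S)+e_i(S')\Big),
\end{multline}
where $e_i(S)=\|\nabla b(X_S;z_i)\|_\mu^2+\E_Ab(A(S);z_i)+\|\xi_S\|+2n^{-1/2}$.
\end{itemize}
\end{definition}

We also need the following exponential moment bound.
\begin{lemma}[\citep{ps}; see also {\citep[Theorem 3.2]{pinelis}}]\label{lem:pin}
For independent centered random vectors $Y_i$ in a Hilbert space,
$\E\cosh\|\sum_iY_i\|\le\prod_i\E\big(e^{\|Y_i\|}-\|Y_i\|\big)$. In particular, if the $\|Y_i\|$ are bounded by a universal constant, then $\E e^{\|\sum_iY_i\|}\le2\exp\big(C\sum_i\E\|Y_i\|^2\big)$.
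\end{lemma}

\subsection{The SVRG Method}
We number the inner iterates consecutively and consider
\begin{equation}\label{eq:alg}
x_{k+1}=\Pi(x_k-\eta g_k),\qquad g_k=\nabla\ell(x_k;z_{i_k})-\nabla\ell(x_{\phi(k,i_k)};z_{i_k})+\frac1n\sum_{j=1}^n\nabla\ell(x_{\phi(k,j)};z_j),
\end{equation}
with reference times $\phi(k,j)\in\{0,\dots,k\}$. The output is $\bar x_T=\frac1T\sum_{k=1}^Tx_k$.

SVRG divides the times $0,1,\dots$ into epochs of lengths $m_1,m_2,\dots$, where we require $m_{t+1}\le2m_t$. In the first epoch $\phi=0$. In each later epoch, all reference times equal one time drawn uniformly from the preceding epoch. Constant $m_t$ and $\W=\R^d$ give the method analyzed in \citep{lwy} for convex losses.

Only the following properties are used. The indices and reference times are independent of the data. If $\mathcal A_k$ is the $\sigma$-field generated by $i_s$ and $\phi(s,\cdot)$ for $s<k$, then:
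\begin{itemize}
\item[(P1)] $i_k$ is uniform on $[n]$ conditionally on $\mathcal A_k$ and $\phi(k,\cdot)$;
\item[(P2)] the event $\{\phi(k,j)=s\}$ is independent of $\mathcal A_s$, and its probability $p_{k,s}$ does not depend on $j$;
\item[(P3)] $\sum_kp_{k,s}\le2$ for $s\ge1$, and $\sum_kp_{k,0}\le M$.
\end{itemize}
SVRG satisfies these with $M=m_1+2$. We assume throughout that
\begin{equation}\label{eq:step}
\alpha\eta\le\min\Big\{\frac1{24},\ \frac1{2\sqrt{M+1}}\Big\}.
\end{equation}

\section{Stability Analysis of SVRG}\label{sec:stab}
\paragraph{Technical Strategies.} Following \citep{lwy}, we charge the noise of a reference point to the dissipation at the time when that point was visited. We depart from their analysis in two ways. We retain a fixed fraction of the dissipation, and we leave the inner products of the replaced examples unestimated. Each of these can be of order one, and the gain in Section~\ref{sec:tail} comes from cancellation among them.

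Let $\omega_k=1-k/T$. Let $\Omega$ be the product of $\{0,\dots,T-1\}$ and the space of internal randomness. Define $\mu$ by $\int f\,d\mu=\frac1T\sum_{k<T}\omega_k\E_Af(k,\cdot)$, and let $X_S(k,\cdot)=x_k$.

\begin{theorem}[Dissipation inequality]\label{thm:stab}
Let Assumption~\ref{ass}, (P1)--(P3), Eq.~\eqref{eq:norm} and Eq.~\eqref{eq:step} hold. If $\eta T\ge\sqrt n$, then $A(S)=\bar x_T$ satisfies (D3) with $\Lambda=n/(\eta T)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Primes refer to the run on $S'$. Put
\[
d_{k,j}=\nabla b(x_k;z_j)-\nabla b(x_k';z_j'),\qquad H_k=\sum_j\E_A\|d_{k,j}\|^2,\qquad D_k=\E_A\|x_k-x_k'\|^2.
\]
The linear parts cancel in the first two terms of $g_k$, so
\[
g_k-g_k'=d_{k,i_k}-\Big(d_{\phi(k,i_k),i_k}-\frac1n\sum_jd_{\phi(k,j),j}\Big)+\xi_S-\xi_{S'}.
\]
By (P1), the bracket is conditionally centered and $g_k$ is unbiased. Using (P2) and the nonexpansiveness of $\Pi$, we obtain
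\begin{multline}\label{eq:onestep}
D_{k+1}-D_k\le-\frac{2\eta}n\sum_j\E_A\ip{\nabla\ell(x_k;z_j)-\nabla\ell(x_k';z_j')}{x_k-x_k'}\\
+\frac{3\eta^2}n\Big(H_k+\sum_{s\le k}p_{k,s}H_s\Big)+3\eta^2\|\xi_S-\xi_{S'}\|^2.
\end{multline}
Convexity and $D_0=0$ give $\E_A\|\bar x_T-\bar x_T'\|^2\le\frac1T\sum_{k=1}^TD_k=\sum_{k<T}\omega_k(D_{k+1}-D_k)$. Since $\omega_k$ decreases, (P3) gives
\[
\sum_{k<T}\omega_k\sum_{s\le k}p_{k,s}H_s\le MH_0+2\sum_{s<T}\omega_sH_s.
\]
Multiply Eq.~\eqref{eq:onestep} by $\Lambda\omega_k$, sum over $k$, and apply Eq.~\eqref{eq:coco} for $j\notin I$. This yields
\begin{multline*}
\Lambda\E_A\|\bar x_T-\bar x_T'\|^2+2\sum_{j\notin I}\|d_{\cdot,j}\|_\mu^2\le2\sum_{j\in I}\ip{\nabla\ell(X_S;z_j)-\nabla\ell(X_{S'};z_j')}{X_{S'}-X_S}_\mu\\
+9\eta\sum_j\|d_{\cdot,j}\|_\mu^2+\frac{3\eta^2MH_0}{\eta T}+3\eta n\|\xi_S-\xi_{S'}\|^2.
\end{multline*}
We bound the three terms in the last line. Since $9\eta\le1/2$, the part of the first with $j\notin I$ is absorbed on the left. For $j\in I$ we use $\frac12\|d_{\cdot,j}\|_\mu^2\le\|\nabla b(X_S;z_j)\|_\mu^2+\|\nabla b(X_{S'};z_j')\|_\mu^2$. The second term is at most $3|I|/\sqrt n$, because $H_0\le4|I|$ and $\eta^2M\le1/4$. The third is at most $|I|(\|\xi_S\|+\|\xi_{S'}\|)$, because $\|\xi_S-\xi_{S'}\|\le2|I|/n$. These contributions sum to at most $\sum_{j\in I}(e_j(S)+e_j(S'))$, which proves Eq.~\eqref{eq:D3}.
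\end{proof}

\section{From Stability to Tail Bounds}\label{sec:tail}
The next theorem is the main technical result.

\begin{theorem}[Tail bound]\label{thm:tail}
Let Assumption~\ref{ass} and Eq.~\eqref{eq:norm} hold, and let $A$ be $\Lambda$-dissipative. For $\delta\in(0,1)$ and $u=\log(4/\delta)$,
\[
\Pb_S\Big(S\text{ is regular and }\ \E_AL(A(S))-L(w^*)>C\sqrt{\frac un}\Big(1+\frac u\Lambda\Big)\Big)\le\delta.
\]
\end{theorem}

\paragraph{Technical Strategies.} If the theorem fails, symmetrization produces a set $\cE\subseteq\{\pm1\}^n$ of density at least $e^{-u}$, each point of which encodes an overfitted sample. We look for two points of $\cE$ that violate Eq.~\eqref{eq:D3}. Single replacements do not suffice, since $\cE$ may be a code with no two adjacent points. We first find a subcube with about $\sqrt{un}$ free coordinates, and a dense subset of it on which the dissipation is $O(u)$. On that subset, the gradient of each example can be replaced by a fixed vector. The right-hand side of Eq.~\eqref{eq:D3} then splits into costs that each depend on only one of the two samples, and a volume argument finds the pair.

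\subsection{Two Inequalities on the Cube}
For sign vectors $\sigma,\sigma'$, let $I=\{i:\sigma_i\ne\sigma_i'\}$. For a function $f$ on the cube, we abbreviate $f=f(\sigma)$ and $f'=f(\sigma')$.

For $\theta\in(0,1/2]$, let $\Pb_\theta$ be the following law of $(\sigma,\sigma',J)$. The vector $\sigma$ is uniform, the set $J$ contains each $i\in[n]$ independently with probability $\theta$, and $\sigma'$ is obtained by redrawing the coordinates of $\sigma$ in $J$ uniformly. This law is symmetric in $\sigma$ and $\sigma'$. Given $\sigma$, the set $I$ contains each index independently with probability $\theta/2$. Given $(\sigma,\sigma')$, the set $J\setminus I$ contains each index outside $I$ independently with probability $\bar\theta=\theta/(2-\theta)\le\theta$.

\begin{lemma}[Correlation inequality]\label{lem:corr}
Let $\cE\subseteq\{\pm1\}^n$ have density $p$. Let $c_i:\cE\to[-1,1]$ satisfy $|\sum_ic_i(\sigma)|\le\Gamma$ on $\cE$. Define
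\[
\Xi=\sum_{i\in I}(c_i+c_i'),\qquad V=\sum_{i\in I}(c_i+c_i')^2+\theta\sum_{i\notin I}(c_i-c_i')^2.
\]
Then
\[
\E_\theta\Big[\one_{\{\sigma,\sigma'\in\cE\}}\exp\Big(\theta|I|-\frac\Xi4-\frac V{600}\Big)\Big]\ge p^2e^{-\theta\Gamma-\theta^2n}.
\]
\end{lemma}

\begin{proof}
Put $s=\theta/4$ and define kernels on $\cE\times\cE$ by
\[
K_i(\sigma,\sigma')=(1-sc_i)(1-sc_i')+\sigma_i\sigma_i'\Big(1-\theta-\frac\theta{96}+\frac\theta{96}\cos(\sigma_ic_i-\sigma_i'c_i')\Big).
\]
Both summands are positive semidefinite, the second by the addition formula for the cosine. By the Schur product theorem, every term in the expansion of $\prod_iK_i$ is positive semidefinite, and so has a nonnegative sum of entries. We keep only the product of the first summands and use $1-y\ge e^{-y-y^2}$ for $|y|\le1/2$:
\begin{equation}\label{eq:schur}
4^{-n}\sum_{\sigma,\sigma'\in\cE}\prod_iK_i\ge\Big(2^{-n}\sum_{\sigma\in\cE}\prod_i(1-sc_i)\Big)^2\ge p^2e^{-2s\Gamma-2s^2n}.
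\end{equation}

Next we bound each factor from above. For $i\in I$, put $a=c_i+c_i'\in[-2,2]$. Then $K_i=\theta-sa+s^2c_ic_i'+\frac\theta{96}(1-\cos a)>0$. Since $1-y\le e^{-y-y^2/3}$ for $|y|\le1/2$,
\[
\frac{K_i}\theta\le\Big(1-\frac a4\Big)\Big(1+\frac\theta8+\frac{a^2}{96}\Big)\le\exp\Big(-\frac a4-\frac{a^2}{96}+\frac\theta8\Big).
\]
For $i\notin I$, put $a=c_i-c_i'$. Then $K_i=2-\theta-s(c_i+c_i')+s^2c_ic_i'-\frac\theta{96}(1-\cos a)>0$. Since $1-\cos a\ge a^2/3$ on $[-2,2]$,
\[
\frac{K_i}{2-\theta}\le\exp\Big(-\frac{s(c_i+c_i')}{2-\theta}+s^2-\frac{\theta a^2}{576}\Big).
\]
Moreover $|\sum_{i\notin I}(c_i+c_i')|\le2\Gamma+2|I|$. Multiplying the bounds gives
\[
\prod_iK_i\le\theta^{|I|}(2-\theta)^{n-|I|}\exp\Big(\theta|I|-\frac\Xi4-\frac V{600}+2s\Gamma+s^2n\Big).
\]
Under $\Pb_\theta$, the pair $(\sigma,\sigma')$ has probability $4^{-n}\theta^{|I|}(2-\theta)^{n-|I|}$. The claim now follows from Eq.~\eqref{eq:schur}.
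\end{proof}

The second inequality is a volume pigeonhole argument, of the type that underlies Kraft's inequality and the sphere-packing bound.

\begin{lemma}[Packing inequality]\label{lem:box}
Let $J$ be a finite set, $P\ge1$, and let $\cF\subseteq\{\pm1\}^J$ have density at least $e^{-P}$. Let $a_i:\cF\to[-\frac12,\frac12]$ and $q_i:\cF\to[0,\frac12]$ satisfy $\sum_i(a_i+a_i^2)\le P$ and $\sum_iq_i=8P$ on $\cF$. Then there are distinct $\sigma,\sigma'\in\cF$ and sets $I_1,I_2\subseteq I$, each of size at most $32P$, such that
\[
\sum_{i\in I}(a_i+a_i')<\sum_{i\in I_1}q_i+\sum_{i\in I_2}q_i'.
\]
\end{lemma}

\begin{proof}
To each $\sigma\in\cF$ attach the open box $\{y:a_i-q_i<\sigma_iy_i<1\text{ for all }i\}\subseteq[-1,1]^J$. Its volume is
\[
\prod_i(1-a_i)\Big(1+\frac{q_i}{1-a_i}\Big)\ge\exp\Big(-\sum_i(a_i+a_i^2)+\frac12\sum_iq_i\Big)\ge e^{3P}.
\]
Call $i$ \emph{exceptional} for $(\sigma,y)$ if $\sigma_iy_i\le a_i$. A uniform point of the box has at most $2\sum_iq_i=16P$ exceptional coordinates on average. Hence the points with at most $32P$ of them have volume at least $e^{3P}/2$. Summed over $\cF$, these volumes exceed $2^{|J|}$. So two distinct $\sigma,\sigma'$ share such a point $y$.

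Let $I_1$ and $I_2$ be their exceptional coordinates within $I$. For $i\in I$,
\[
0=\sigma_iy_i+\sigma_i'y_i>a_i+a_i'-q_i\one_{\{i\in I_1\}}-q_i'\one_{\{i\in I_2\}}.
\]
Summing over the nonempty set $I$ proves the lemma.
\end{proof}

\subsection{Proof of the Tail Bound}
\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Set
\[
\theta=\sqrt{u/n},\qquad\varepsilon=C_0\theta(1+u/\Lambda),
\]
where $C_0\ge1$ is chosen in Step 5. No other constant in Steps 1--5 depends on $C_0$. Note that $u\ge1$ and $\theta^2n=u$.

For regular $S$, (D1) gives $\|X_S-w^*\|_\mu\le1$ and $\E_A\|A(S)-w^*\|^2\le1$. Hence $\E_Ab(A(S);z)\le1/2$ for every $z$. By Eq.~\eqref{eq:decomp} and (D2),
\begin{equation}\label{eq:reduce}
\E_AL(A(S))-L(w^*)\le\E_AB(A(S))+\theta+\|\xi_S\|.
\end{equation}
Since $\|\xi_S\|\le2$, the theorem is immediate if $\theta>1/8$. Assume $\theta\le1/8$. McDiarmid's inequality and $\E\|\xi_S\|\le n^{-1/2}$ give $\Pb(\|\xi_S\|>3\theta)\le e^{-u}$. It therefore suffices to prove
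\begin{equation}\label{eq:goal}
\Pb\big(S\text{ regular},\ \|\xi_S\|\le3\theta,\ \E_AB(A(S))>2\varepsilon\big)\le3e^{-u}.
\end{equation}
Suppose that Eq.~\eqref{eq:goal} fails.

\medskip\noindent\textbf{Step 1: reduction to the cube.}
Draw an independent sample $\tilde S=(\tilde z_i)_{i\le n}$. Fix $S$ in the event of Eq.~\eqref{eq:goal}. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-2e^{-u}$ we have both $\|\xi_{\tilde S}\|\le3\theta$ and $\sum_i\E_Ab(A(S);\tilde z_i)>\varepsilon n$. So all of these conditions hold together with probability greater than $e^{-u}$.

The law of $(S,\tilde S)$ is invariant under exchanging $z_i$ and $\tilde z_i$. Hence we can fix points $z_i^+,z_i^-$ such that, with
\[
S_\sigma=(z_i^{\sigma_i})_{i\le n},\qquad\zeta_i(\sigma)=\E_Ab(A(S_\sigma);z_i^{-\sigma_i}),
\]
the set
\[
\cE=\Big\{\sigma:\ S_\sigma\text{ regular},\ \|\xi_{S_\sigma}\|\le3\theta,\ \|\xi_{S_{-\sigma}}\|\le3\theta,\ \sum_i\zeta_i(\sigma)>\varepsilon n\Big\}
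\]
has density at least $e^{-u}$.

From now on we work in $L^2(\mu;\R^d)$ and drop the subscript $\mu$. For $\sigma\in\cE$ put
\[
x(\sigma)=X_{S_\sigma}-x_0,\qquad r_i(\sigma)=\nabla b(X_{S_\sigma};z_i^{\sigma_i}),\qquad e_i(\sigma)=e_i(S_\sigma),
\]
and let $v_i=\frac12\big(\nabla\ell(w^*;z_i^+)-\nabla\ell(w^*;z_i^-)\big)$. On $\cE$ we have
\begin{equation}\label{eq:facts}
\begin{gathered}
\|x\|\le\tfrac12,\qquad\|v_i\|\le1,\qquad\|r_i\|\le1,\qquad\|r_i\|^2\le e_i\le6,\qquad0\le\zeta_i\le\tfrac12,\\
\Big\|\sum_i\sigma_iv_i\Big\|\le3\theta n,\qquad\sum_ie_i\le17\theta n.
\end{gathered}
\end{equation}
For the second line, note that $\sum_i\sigma_iv_i=\frac n2(\xi_{S_\sigma}-\xi_{S_{-\sigma}})$, and that Lemma~\ref{lem:center} and (D2) give $\frac1n\sum_ie_i\le4\|\xi_{S_\sigma}\|+5n^{-1/2}$.

For $\sigma,\sigma'\in\cE$, let $\Delta=\E_A\|A(S_\sigma)-A(S_{\sigma'})\|^2$ and $Q=\sum_{i\notin I}\|r_i-r_i'\|^2$. Then (D3) and Eq.~\eqref{eq:b} give
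\begin{align}
\Lambda\Delta+Q&\le\sum_{i\in I}\big(\ip{4\sigma_iv_i+2(r_i-r_i')}{x'-x}+e_i+e_i'\big),\label{eq:pair}\\
\zeta_i&\le2e_i'+\Delta\qquad\text{for }i\in I.\label{eq:ghost}
\end{align}

\medskip\noindent\textbf{Step 2: many pairs have small dissipation.}
Let $c_i(\sigma)=-\sigma_i\ip{v_i}{x(\sigma)}$, so that $|\sum_ic_i|\le3\theta n$. Define $\Xi$ and $V$ as in Lemma~\ref{lem:corr}. Then $\Xi=\sum_{i\in I}\sigma_i\ip{v_i}{x'-x}$. Put
\[
F=\sum_i\big(\one_{\{i\in I\}}-\tfrac\theta2\big)r_i,\qquad F'=\sum_i\big(\one_{\{i\in I\}}-\tfrac\theta2\big)r_i'.
\]
We have $\sum_{i\in I}(r_i-r_i')=F-F'+\frac\theta2\sum_i(r_i-r_i')$, and
\[
\theta\Big\|\sum_i(r_i-r_i')\Big\|\le2\theta|I|+\theta\sqrt{nQ}\le2\theta|I|+\frac{u+Q}2.
\]
Thus Eq.~\eqref{eq:pair} implies
\begin{equation}\label{eq:Psi}
\Psi:=4\Xi+Z\ge Q/2,\qquad\text{where}\quad Z=2\|F\|+2\|F'\|+2\theta|I|+u+\sum_{i\in I}(e_i+e_i').
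\end{equation}

Write $\chi=\one_{\{\sigma,\sigma'\in\cE\}}$. We claim that $\E_\theta[\chi e^{2Z}]\le e^{Cu}$. Condition on $\sigma\in\cE$. Then $F$ is a sum of bounded independent centered vectors of total variance at most $\theta\sum_ie_i\le17u$. Likewise, $\theta|I|$ and $\sum_{i\in I}e_i$ are sums of bounded independent nonnegative variables with total mean at most $Cu$. By Lemma~\ref{lem:pin} and a direct computation, any fixed multiple of $\|F\|$, $\theta|I|$ or $\sum_{i\in I}e_i$ has exponential moment at most $e^{Cu}$. The primed terms are handled by conditioning on $\sigma'$. H\"older's inequality proves the claim.

Since $\Psi\ge0$, we have $\theta|I|-\Xi/4=\theta|I|+Z/16-\Psi/16\le Z-\Psi/600$. Lemma~\ref{lem:corr} and the Cauchy--Schwarz inequality give
\[
e^{-6u}\le\E_\theta\big[\chi e^Ze^{-(\Psi+V)/600}\big]\le e^{Cu}\Big(\E_\theta\big[\chi e^{-(\Psi+V)/300}\big]\Big)^{1/2}.
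\]
As $\Psi+V\ge0$, it follows that $\chi=1$ and $\Psi+V\le Cu$ with probability at least $e^{-Cu}$. By Eq.~\eqref{eq:Psi} and $Z\ge0$, the event
\[
\cG_0=\{\sigma,\sigma'\in\cE,\ Q\le Cu,\ \Xi\le Cu,\ V\le Cu\}
\]
satisfies $\Pb_\theta(\cG_0)\ge e^{-Cu}$.

\medskip\noindent\textbf{Step 3: choice of a subcube.}
Let $\tilde c_i=-\sigma_i'\ip{v_i}{x'-x}\in[-1,1]$. This equals $c_i'+c_i$ on $I$ and $c_i'-c_i$ off $I$. Let $\cG$ be the part of $\cG_0$ on which
\begin{equation}\label{eq:good}
\theta|I|\le Cu,\quad\sum_{i\in J}e_i'\le Cu,\quad\sum_{i\in J}\zeta_i'\ge\frac{\theta n\varepsilon}2-Cu,\quad\sum_{i\in J}\tilde c_i\le Cu,\quad\sum_{i\in J}\tilde c_i^2\le Cu.
\end{equation}
If the constants are chosen large enough, from left to right, then each condition removes probability at most $\Pb_\theta(\cG_0)/10$. This follows from Markov's inequality and the following exponential moments. The first two quantities have exponential moments at most $e^{Cu}$, as in Step 2. For the third, given $\sigma'\in\cE$,
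\[
\E\exp\Big(-\sum_{i\in J}\zeta_i'\Big)\le\exp\Big(-\frac\theta2\sum_i\zeta_i'\Big)\le e^{-\theta n\varepsilon/2}.
\]
For the last two, the indices in $I$ contribute at most $\Xi$ and $V$ respectively. Given $(\sigma,\sigma')$, the other indices satisfy
\[
\E\exp\Big(\sum_{i\in J\setminus I}\tilde c_i\Big)\le\exp\Big(\bar\theta\sum_{i\notin I}(\tilde c_i+\tilde c_i^2)\Big)\le e^{6u+2\theta|I|+V},\qquad\E\exp\Big(\sum_{i\in J\setminus I}\tilde c_i^2\Big)\le e^{2V}.
\]
Hence $\Pb_\theta(\cG)\ge e^{-C_1u}$ for a universal $C_1$.

We also need the dissipation outside $J$ to control the gradients inside $J$. For $\sigma,\sigma'\in\cE$ define
\[
Y=\sum_{i\in J\setminus I}\|r_i-r_i'\|-8\theta\sum_{i\notin J}\|r_i-r_i'\|.
\]
For $i\notin I$, smoothness gives $\|r_i-r_i'\|\le\|x-x'\|\le1$. For $a\in[0,1]$ and $\theta\le1/8$,
\[
\bar\theta e^a+(1-\bar\theta)e^{-8\theta a}\le1+2\theta a-4(1-\bar\theta)\theta a\le1.
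\]
Conditioning on $(\sigma,\sigma')$ therefore gives $\E_\theta[\chi e^Y]\le1$.

For a set $J$ and a vector $\sigma^0$, consider the subcube of vectors that agree with $\sigma^0$ outside $J$. Let $\cF$ be the set of its points $\sigma$ with $(\sigma^0,\sigma,J)\in\cG$, and let $f$ be the density of $\cF$ in the subcube. Let $y$ be the mean of $\chi e^Y$ over two independent uniform points of the subcube. Averaging over $(\sigma^0,J)$ gives $\E f\ge e^{-C_1u}$ and $\E y\le1$. So we can fix $(\sigma^0,J)$ with $f\ge e^{-C_1u}(1+y)/2$. In particular, $f\ge e^{-Cu}$ and $y\le e^{Cu}$.

Let $\E_\cF$ denote expectation over independent uniform $\sigma,\sigma'\in\cF$. Jensen's inequality gives $\E_\cF Y\le\log(y/f^2)\le Cu$. Every $\sigma\in\cF$ has $\sum_{i\notin J}\|r_i(\sigma)-r_i(\sigma^0)\|^2\le Cu$ by the definition of $\cG_0$. Hence $\theta\sum_{i\notin J}\|r_i-r_i'\|\le C\theta\sqrt{nu}=Cu$ on $\cF\times\cF$. We conclude that
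\begin{equation}\label{eq:inside}
\E_\cF\sum_{i\in J}\one_{\{\sigma_i=\sigma_i'\}}\|r_i-r_i'\|\le Cu.
\end{equation}

\medskip\noindent\textbf{Step 4: replacing the gradients by fixed vectors.}
Call $i\in J$ \emph{balanced} if both values of $\sigma_i$ have probability at least $1/4$ on $\cF$. An unbalanced coordinate has entropy at most $\log2-c$. Since $f\ge e^{-Cu}$, subadditivity of entropy shows that at most $Cu$ coordinates are unbalanced.

Put $h_i^\pm=\E_\cF[r_i\mid\sigma_i=\pm1]$ for balanced $i$, and $h_i^\pm=0$ otherwise. Let
\[
h_i=h_i^+-h_i^-,\qquad\rho_i(\sigma)=\|r_i(\sigma)-h_i^{\sigma_i}\|.
\]
Both $\|h_i\|$ and $\rho_i$ are at most $2$. For balanced $i$, Jensen's inequality gives
\[
\E_\cF\rho_i\le4\E_\cF\big[\one_{\{\sigma_i=\sigma_i'\}}\|r_i-r_i'\|\big],\qquad\|h_i^\pm\|^2\le4\E_\cF e_i.
\]
By Eq.~\eqref{eq:inside} and Eq.~\eqref{eq:good}, we get $\E_\cF\sum_{i\in J}\rho_i\le Cu$ and $\sum_{i\in J}\|h_i\|^2\le Cu$. Lemma~\ref{lem:pin}, applied on the whole subcube, and Jensen's inequality then give $\E_\cF\|\sum_{i\in J}\sigma_ih_i\|\le\log(2e^{Cu}/f)\le Cu$. By Markov's inequality, there is $\cF_1\subseteq\cF$ with $|\cF_1|\ge|\cF|/2$ on which
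\begin{equation}\label{eq:F1}
\sum_{i\in J}\rho_i+\Big\|\sum_{i\in J}\sigma_ih_i\Big\|\le Cu.
\end{equation}

For $\sigma\in\cF_1$ and $i\in J$, define
\[
a_i(\sigma)=\frac1{60}\Big(-\sigma_i\ip{4v_i+2h_i}{x(\sigma)-x(\sigma^0)}+2\rho_i(\sigma)+3e_i(\sigma)\Big)\in\Big[-\frac12,\frac12\Big].
\]
The $v_i$-part of $60a_i$ is $4\tilde c_i$, evaluated at the pair $(\sigma^0,\sigma)$. Thus Eq.~\eqref{eq:good}, Eq.~\eqref{eq:F1} and $\sum_{i\in J}\|h_i\|^2\le Cu$ give $\sum_{i\in J}(a_i+a_i^2)\le Cu$. Fix $P=C_2u\ge1$ so that this sum is at most $P$, and so that $\cF_1$ has density at least $e^{-P}$ in the subcube.

For $\sigma,\sigma'\in\cF_1$ and $i\in I$, we have $\|r_i-r_i'-\sigma_ih_i\|\le\rho_i+\rho_i'$. The terms containing $x(\sigma^0)$ cancel in $a_i+a_i'$. Hence Eq.~\eqref{eq:pair} implies
\begin{equation}\label{eq:split}
\Lambda\Delta+2\sum_{i\in I}(e_i+e_i')\le60\sum_{i\in I}(a_i+a_i').
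\end{equation}

\medskip\noindent\textbf{Step 5: the contradiction.}
For $C_0$ large, Eq.~\eqref{eq:good} gives $\sum_{i\in J}\zeta_i\ge\theta n\varepsilon/4=C_0u(1+u/\Lambda)/4$ on $\cF_1$. Define
\[
q_i(\sigma)=\frac{8P\zeta_i(\sigma)}{\sum_{j\in J}\zeta_j(\sigma)}\le\kappa\zeta_i(\sigma),\qquad\text{where}\quad\kappa=\frac{32C_2}{C_0(1+u/\Lambda)}.
\]
Choose the universal constant $C_0$ so large that also $60\kappa\le1$ and $60\kappa\cdot64P\le\Lambda$. Then $q_i\le1/2$, and Lemma~\ref{lem:box} applies to $\cF_1$. For the pair that it provides, Eq.~\eqref{eq:ghost} gives
\[
60\sum_{i\in I}(a_i+a_i')<60\kappa\Big(\sum_{i\in I_1}\zeta_i+\sum_{i\in I_2}\zeta_i'\Big)\le60\kappa\Big(64P\Delta+2\sum_{i\in I}(e_i+e_i')\Big)\le\Lambda\Delta+2\sum_{i\in I}(e_i+e_i').
\]
This contradicts Eq.~\eqref{eq:split}. So Eq.~\eqref{eq:goal} holds, and the theorem follows from Eq.~\eqref{eq:reduce}.
\end{proof}

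\begin{remark}[Choice of scale]
Two requirements determine $\theta$. Lemma~\ref{lem:box} spends a budget of order $u$ on about $\theta n$ coordinates, which costs $u/(\theta n)$ per replaced example. Eq.~\eqref{eq:inside} needs $\theta\sqrt{nu}\lesssim u$. The best choice is $\theta=\sqrt{u/n}$. A replacement then costs $\sqrt{u/n}$, where a worst-case estimate gives order one. This is the source of the extra factor $n^{-1/2}$ in Eq.~\eqref{eq:intro}.
\end{remark}

\section{Excess Population Risk Analysis of SVRG}\label{sec:epr}
It remains to verify (D1) and (D2). Statements in this section are in the original units.

\subsection{Convergence Rates}
The following estimate adapts the analyses of \citep{xz,svrgpp,lwy}.

\begin{theorem}[Optimization error]\label{thm:opt}
Let Assumption~\ref{ass}, (P1)--(P3) and Eq.~\eqref{eq:step} hold. For every regular $S$ and $T\ge1$,
\[
\E_A\|x_T-w_S\|^2+\eta\sum_{k=1}^T\E_A\opt_S(x_k)\le2R^2.
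\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By scaling, assume $\alpha=1$. Put $\nu_k=g_k-\nabla L_S(x_k)$. Convexity, smoothness and the optimality condition of the projection give
\begin{align*}
\opt_S(x_{k+1})&\le\ip{g_k-\nu_k}{x_{k+1}-w_S}+\tfrac12\|x_{k+1}-x_k\|^2,\\
2\eta\ip{g_k}{x_{k+1}-w_S}&\le\|x_k-w_S\|^2-\|x_{k+1}-w_S\|^2-\|x_{k+1}-x_k\|^2.
\end{align*}
Also $-2\eta\ip{\nu_k}{x_{k+1}-x_k}\le2\eta^2\|\nu_k\|^2+\frac12\|x_{k+1}-x_k\|^2$ and $\E_A\ip{\nu_k}{x_k-w_S}=0$. As $\eta\le1/2$, summation yields
\begin{equation}\label{eq:prox}
\E_A\|x_T-w_S\|^2+2\eta\sum_{k=1}^T\E_A\opt_S(x_k)\le R^2+2\eta^2\sum_{k<T}\E_A\|\nu_k\|^2.
\end{equation}
Let $G_k=\frac1n\sum_j\E_A\|\nabla\ell(x_k;z_j)-\nabla\ell(w_S;z_j)\|^2$. Then $G_0\le R^2$. Moreover $G_k\le2\E_A\opt_S(x_k)$, by Eq.~\eqref{eq:self} and $\ip{\nabla L_S(w_S)}{x_k-w_S}\ge0$. Bounding a variance by a second moment and using (P2), we get $\E_A\|\nu_k\|^2\le2G_k+2\sum_sp_{k,s}G_s$. By (P3) and Eq.~\eqref{eq:step}, the last term of Eq.~\eqref{eq:prox} is at most
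\[
4\eta^2(M+1)R^2+24\eta^2\sum_{k=1}^T\E_A\opt_S(x_k)\le R^2+\eta\sum_{k=1}^T\E_A\opt_S(x_k).\qedhere
\]
\end{proof}

\subsection{Excess Population Risk Bounds}
\begin{theorem}[Excess population risk]\label{thm:main}
Let Assumption~\ref{ass} hold. Run SVRG, or any method of the form Eq.~\eqref{eq:alg} satisfying (P1)--(P3), with Eq.~\eqref{eq:step} and $\alpha\eta T\ge\sqrt n$. Let $\delta\in(0,1)$ and $u=\log(4/\delta)$. Outside an event of probability at most $\delta$, every regular sample $S$ satisfies
\begin{equation}\label{eq:main}
\E_AL(\bar x_T)-L(w^*)\le C\alpha R^2\sqrt{\frac un}\,\Big(1+\frac{u\,\alpha\eta T}n\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize as in Eq.~\eqref{eq:norm}, and take $\mu$ and $X_S$ from Section~\ref{sec:stab}. Theorem~\ref{thm:opt} gives $(\E_A\|x_k-x_0\|^2)^{1/2}\le(1+\sqrt2)R<1/2$ for all $k$, which proves (D1). It also gives $\E_A\opt_S(\bar x_T)\le2R^2/(\eta T)$. Since $\opt_S(x_0)\le R\|\nabla L_S(x_0)\|\le2R^2$, we have $\int\opt_S(X_S)\,d\mu\le4R^2/(\eta T)$. Both bounds are at most $n^{-1/2}$, which proves (D2). Theorem~\ref{thm:stab} gives (D3) with $\Lambda=n/(\eta T)$. Now apply Theorem~\ref{thm:tail} and undo the normalization.
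\end{proof}

\begin{corollary}[Constant step size]\label{cor:const}
Let Assumption~\ref{ass} hold and $n\ge576$. Run SVRG with $\eta=1/(24\alpha)$, $m_t=2^{t-1}$ and $T=n$. It uses $O(n\log n)$ gradient evaluations. Outside an event of probability at most $\delta$, every regular $S$ satisfies
\[
\E_A\opt_S(\bar x_T)\le\frac{48\alpha R^2}n,\qquad\E_AL(\bar x_T)-L(w^*)\le\frac{C\alpha R^2\log^{3/2}(4/\delta)}{\sqrt n}.
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:const}]
There are $O(\log n)$ epochs, $M=3$, and $\alpha\eta T=n/24\ge\sqrt n$. Apply Theorems~\ref{thm:opt} and~\ref{thm:main}.
\end{proof}

\begin{remark}[Data-dependent stopping]
Apply Theorem~\ref{thm:main} with $\delta/(T(T+1))$ and take a union bound. Then Eq.~\eqref{eq:main} holds for all admissible $T$ simultaneously, with $u=\log(4T(T+1)/\delta)$. The horizon may therefore be any function of the training sample.
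\end{remark}

\subsection{Discussion with Existing Work}
Take $\alpha=R=1$. Combining the uniform stability of gradient methods \citep{hrs} with \citep{fv,bkz,nn} gives a generalization gap of order at best $u\eta T/n+\sqrt{u/n}$. Theorem~\ref{thm:main} multiplies the first term by $\sqrt{u/n}$.

A better estimate of uniform stability cannot give this improvement. For the loss $zw$ with $z=\pm1$ and $\W=[-1,1]$, SVRG coincides with GD. Started from $0$, it stays there on a balanced sample, and it moves by order $\min\{1,\eta T/n\}$ if one label is flipped.

The EPR bound of \citep{lwy} also contains a term of order $\eta T/n$, after optimizing its free parameter, when $L(w^*)\asymp1$. It is therefore vacuous at the horizon of Corollary~\ref{cor:const}. On the other hand, it does not need bounded gradients at $w^*$, and it improves when the initial risk is small. Our bound has neither of these two features.

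\section{Extension to SAGA and Other Methods}\label{sec:ext}
Theorem~\ref{thm:tail} uses nothing about SVRG beyond Definition~\ref{def:diss}. For the iterative methods below, the iterates are projected onto $\W$ and the output is $\bar x_T$. The proofs are in Appendix~\ref{app:ext}.

\begin{theorem}[Excess population risk]\label{thm:ext}
Under Assumption~\ref{ass}, the conclusion of Theorem~\ref{thm:main} holds for each of the following methods, provided that $\alpha\eta T\ge\sqrt n$.
\begin{itemize}
\item[1).] SAGA with its table initialized at $x_0$, under Eq.~\eqref{eq:step} with $M=n+1$.
\item[2).] GD with $\alpha\eta\le1/24$.
\item[3).] SGD with replacement and $\alpha\eta\le1/(4\sqrt n)$, if $\W$ lies within distance $R$ of $x_0$.
\item[4).] Regularized ERM, $w_\lambda=\arg\min_{w\in\W}\{L_S(w)+\frac\lambda2\|w-x_0\|^2\}$, with $\eta T$ read as $1/\lambda$.
\end{itemize}
\end{theorem}

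Methods 2) and 4) are deterministic, so no averaging remains in their bounds. Solving the regularized problem by SVRG gives a fast method with the same property.

\begin{corollary}\label{cor:full}
Let Assumption~\ref{ass} hold, and let $\W$ lie within distance $R$ of $x_0$. Apply proximal SVRG \citep{xz} to the regularized objective with $\lambda=\alpha/n$. After $O(n\log(n/\delta))$ gradient evaluations, its output $\hat w$ satisfies
\[
\opt_S(\hat w)\le\frac{\alpha R^2}n,\qquad L(\hat w)-L(w^*)\le\frac{C\alpha R^2\log^{3/2}(4/\delta)}{\sqrt n}
\]
with probability at least $1-\delta$ over the sample and the internal randomness.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
We now examine the second term of Eq.~\eqref{eq:main}. The construction uses Feldman's code-based losses \citep{feldman}, and the idea of Burla and Livni \citep{bl} of linking a record of the sample to a codeword. Part 1) is a smooth, blockwise adaptation of their result. Part 2) concerns the tail. It keeps only a sparse set of well-separated records, which makes overfitting rarer but stronger. The proof is in Appendix~\ref{app:lower}.

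\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n$ exceed a universal constant. In each case below there is a problem in dimension $O(n)$ that satisfies Assumption~\ref{ass} with $\alpha=1$ and $R=\sqrt2$, has only regular samples, and has the stated property.
\begin{itemize}
\item[1).] Let $0<\epsilon\le1/n$. With probability at least $1/2$, every $w\in\W$ with $\opt_S(w)\le\epsilon$ satisfies
\[
L(w)-L(w^*)\ge c\min\Big\{1,\frac1{\epsilon n^{3/2}}\Big\}.
\]
\item[2).] Let $0<\lambda\le1/(8\sqrt n)$ and $e^{-n}\le\delta\le1/2$. With probability at least $\delta$,
\[
L(w_\lambda)-L(w^*)\ge c\min\Big\{1,\frac1{\lambda n^{3/2}}\Big(1+\frac{\log(1/\delta)}{\log n}\Big)\Big\}.
\]
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:opt}, SVRG has optimization error at most $8/(\eta T)$ with probability at least $1/2$ over its internal randomness. Part 1) therefore gives EPR at least $c\min\{1,\eta T/n^{3/2}\}$ for $\eta T\ge8n$. Together with the minimax lower bound of order $n^{-1/2}$ \citep{ny}, this shows that Eq.~\eqref{eq:main} is sharp at constant confidence throughout $\sqrt n\le\eta T\le n^{3/2}$.

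Part 2) shows that the factor $u$ multiplying $1/\Lambda$ in Theorem~\ref{thm:tail} cannot be deleted. At $\lambda=1/n$, the lower bound exceeds the sub-Gaussian rate whenever $\log^2n\ll u\ll n$.

\section{Conclusion}\label{sec:conc}
We proved exponential tail bounds for the excess risk of SVRG and related methods at horizons where they are not uniformly stable. In particular, the accuracy $1/n$ that VR methods reach in nearly linear time is compatible with the optimal statistical rate at high confidence, up to a factor $\log(1/\delta)$.

Three questions remain open. The confidence factor in the overfitting term of regularized ERM lies between $u/\log n$ and $u^{3/2}$, and we have not closed this gap. For the unregularized randomized methods, our probability is over the sample, while the internal randomness is averaged. Finally, the bounds do not improve when the gradient noise at $w^*$ is small.

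\appendix
\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}
\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Normalize as in Eq.~\eqref{eq:norm}, which replaces $\lambda$ by $\lambda/\alpha$.

1). In SAGA, $\phi(k,j)$ is the last $s<k$ with $i_s=j$, or $0$ if there is none. For $1\le s<k$, the event $\{\phi(k,j)=s\}$ depends only on $i_s,\dots,i_{k-1}$ and has probability $\frac1n(1-\frac1n)^{k-1-s}$. These probabilities sum to $1$ over $k$. Also $p_{0,0}=1$ and $p_{k,0}=(1-\frac1n)^{k-1}$ for $k\ge1$. Thus (P1)--(P3) hold with $M=n+1$.

2). GD is Eq.~\eqref{eq:alg} with $\phi(k,j)=k$ and $M=1$.

3). Use $\mu$ and $X_S$ from Section~\ref{sec:stab}. Condition (D1) is immediate. All gradients on $\W$ have norm at most $3R<1$. Eq.~\eqref{eq:prox} holds for any unbiased estimator, and gives $\frac1T\sum_{k=1}^T\E_A\opt_S(x_k)\le R^2/(2\eta T)+\eta$. With $\opt_S(x_0)\le2R^2$, this proves (D2).

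For (D3), we now have $g_k-g_k'=d_{k,i_k}+\nabla\ell(w^*;z_{i_k})-\nabla\ell(w^*;z_{i_k}')$. So the second line of Eq.~\eqref{eq:onestep} is replaced by $\eta^2(2H_k+8|I|)/n$. After the weighted summation, this contributes at most $2\eta\sum_j\|d_{\cdot,j}\|_\mu^2+8\eta|I|$. Since $2\eta\le1/2$ and $8\eta\le2/\sqrt n$, the proof of Theorem~\ref{thm:stab} goes through.

4). Let $\Omega$ be a single point of mass one and $X_S=w_\lambda$. Comparison with $w_S$ gives $\|w_\lambda-x_0\|\le R$ and $\opt_S(w_\lambda)\le\lambda R^2/2$, hence (D1) and (D2). Adding the optimality conditions on $S$ and $S'$ gives
\[
\lambda\|w_\lambda-w_\lambda'\|^2+\ip{\nabla L_S(w_\lambda)-\nabla L_{S'}(w_\lambda')}{w_\lambda-w_\lambda'}\le0.
\]
Multiplying by $2n$ and using Eq.~\eqref{eq:coco} proves (D3) with $\Lambda=\lambda n$.

In each case the claim follows from Theorem~\ref{thm:main} or Theorem~\ref{thm:tail}.
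\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
We use the following consequence of \citep[Theorem 1]{xz}. For an average of $n$ convex $\alpha$-smooth functions plus a $\lambda$-strongly convex proximal term, proximal SVRG reduces the expected objective gap by a factor $\varrho<1/2$ in $O((n+\alpha/\lambda)\log(1/\varrho))$ gradient evaluations.

The initial gap is at most $2\alpha R^2$. By Markov's inequality, $O(n\log(n/\delta))$ evaluations make the gap at most $\lambda R^2/(2n)$ with probability $1-\delta/2$. On this event, $\opt_S(\hat w)\le\lambda R^2$ and $\|\hat w-w_\lambda\|\le R/\sqrt n$. Since $L$ is $3\alpha R$-Lipschitz on $\W$, part 4) of Theorem~\ref{thm:ext}, applied with $\delta/2$, finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Construction.} The parameters are integers $1\le\beta,p\le n/2$ and a radius $r\in(0,1]$. Let $q=\lceil2n/\beta\rceil$ and $N=\beta q\in[2n,4n]$. Split $[N]$ into blocks $T_1,\dots,T_\beta$ of size $q$, and let $z$ be uniform on $[N]$.

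For each block $j$, choose unit vectors $\psi_{j,F}\in\R^{12q}$, indexed by $F\subseteq T_j$, with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, because $4^qe^{-12q/8}<1$.

Let $F_S\subseteq[N]$ be the set of values that occur in $S$. Since $\E(n-|F_S|)\le\binom n2/N\le n/4$, we have $|F_S|\ge n/2$ with probability at least $1/2$. As in the Gilbert--Varshamov argument, color the subsets of $[N]$ greedily with $(N+1)^{p-1}$ colors, so that distinct sets of the same color differ in at least $p$ elements. For some color class $\mathcal C$, the event
\[
\mathcal H=\{F_S\in\mathcal C,\ |F_S|\ge n/2\}
\]
has probability at least $\frac12(N+1)^{1-p}$.

Write $w=(a,y_1,\dots,y_\beta)$ with $a\in\R^N$ and $y_j\in\R^{12q}$. Let $x_0=0$, and let $\W$ be the convex hull of $0$ and the points
\[
w_F=\Big(\frac{\one_F}{\sqrt N},\ \Big(\frac r{\sqrt\beta}\,\psi_{j,F\cap T_j}\Big)_{j\le\beta}\Big),\qquad F\in\mathcal C.
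\]
For $z\in T_j$, define
\[
\ell(w;z)=\frac1N\sum_{i=1}^Na_i-a_z+\frac12\dist(y_j,K_z)^2,\qquad K_z=\frac r{\sqrt\beta}\conv\big(\{0\}\cup\{\psi_{j,F}:z\in F\subseteq T_j\}\big).
\]
This loss is convex and $1$-smooth. Its linear part has mean zero, so $w^*=0$ minimizes $L$ and $L(0)=0$. Also $\|\nabla\ell(0;z)\|\le1$, and $\W$ lies in the ball of radius $\sqrt2$. So Assumption~\ref{ass} holds and every sample is regular.

\medskip\noindent\textbf{Empirical risk.} We work on $\mathcal H$. Write any $w\in\W$ as the mean of a probability distribution $\pi$ on the generating points. Label $w_F$ by $F$, and label the origin by $\emptyset$. Let $d(\pi)=\E_\pi|F\triangle F_S|$.

Let $n_i$ be the number of occurrences of $i$ in $S$. The linear part of $L_S$ is $-\frac1n\sum_i(n_i-n/N)a_i$. The coefficient $n_i-n/N$ is at least $1/2$ on $F_S$ and at most $-1/4$ elsewhere. The distance terms are nonnegative, and those in $L_S$ vanish at $w_{F_S}$. Hence
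\begin{equation}\label{eq:margin}
\opt_S(w)=L_S(w)-L_S(w_{F_S})\ge\nu\,d(\pi),\qquad\nu=\frac1{8n^{3/2}}.
\end{equation}

\medskip\noindent\textbf{Population risk.} Let $\pi_j$ be the total mass of the origin and of the points $w_F$ with $F\cap T_j\ne F_S\cap T_j$. Since $|F_S|\ge\beta$, we have $\sum_j\pi_j\le d(\pi)$.

Let $z\in T_j\setminus F_S$ and $\psi=\psi_{j,F_S\cap T_j}$. Every point of $K_z$ has inner product at most $r/(2\sqrt\beta)$ with $\psi$, while $\ip{y_j}\psi\ge(1-2\pi_j)r/\sqrt\beta$. So $\dist(y_j,K_z)\ge r/(4\sqrt\beta)$ whenever $\pi_j\le1/8$.

If $d(\pi)\le\beta/32$, then at most $\beta/4$ blocks have $\pi_j>1/8$. As $|F_S|\le N/2$, at least $N/4$ unseen values lie in the other blocks. Therefore
\begin{equation}\label{eq:pop}
d(\pi)\le\frac\beta{32}\quad\Longrightarrow\quad L(w)-L(w^*)\ge\frac{r^2}{128\beta}.
\end{equation}

\medskip\noindent\textbf{Part 1).} Take $p=r=1$ and $\beta=\lceil32\epsilon/\nu\rceil\le256\sqrt n+1$, which is at most $n/2$ for large $n$. Then $\Pb(\mathcal H)\ge1/2$, and the claim follows from Eq.~\eqref{eq:margin} and Eq.~\eqref{eq:pop}.

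\medskip\noindent\textbf{Part 2).} Take $\beta=1$, so that $N=2n$, and
\[
p=1+\Big\lfloor\frac{\log(1/(2\delta))}{\log(2n+1)}\Big\rfloor,\qquad r^2=\min\Big\{1,\frac{p\nu}{4\lambda}\Big\}.
\]
Then $p\le n/2$ for large $n$, and $\Pb(\mathcal H)\ge\delta$. On $\mathcal H$, every generating point other than $w_{F_S}$ has a label at distance at least $p$ from $F_S$. Hence $d(\pi)\ge p\pi_1$. By convexity,
\[
\tfrac12\|w\|^2-\tfrac12\|w_{F_S}\|^2\ge\ip{w_{F_S}}{w-w_{F_S}}\ge-\frac{d(\pi)}N-2r^2\pi_1.
\]
Since $\lambda/N\le\nu/2$, Eq.~\eqref{eq:margin} shows that the regularized objective at $w$ exceeds its value at $w_{F_S}$ by at least $(p\nu/2-2\lambda r^2)\pi_1\ge0$. The regularized minimizer is unique, so $w_\lambda=w_{F_S}$. Applying Eq.~\eqref{eq:pop} with $d(\pi)=0$ gives $L(w_\lambda)-L(w^*)\ge r^2/128$, which is the claimed bound.
\end{proof}

\end{document}
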